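# Tight Bounds for the Bahncard Problem with Costly Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

When predictions are expensive, an algorithm should use no more of them than its accuracy requires. Drygala, Nagarajan and Svensson (2023) studied this question for the Bahncard problem, with a predictor that reports the total ticket cost of any interval of days. For a horizon of $N$ days and cards valid for $T$ days, they obtained a $(1+\varepsilon)$-approximation from $(1/\varepsilon)^{O(1/\varepsilon)}\frac NT\log T$ queries, and they proved a lower bound of $\Omega(N/T)$. We determine the query complexity up to a universal constant. With discount factor $\beta$ and $\varepsilon\le(1-\beta)/40$, it is

$$\Theta\left(\frac NT\cdot\frac{1-\beta}{\varepsilon}\cdot\log\Big(1+\frac{\varepsilon T}{1-\beta}\Big)\right).$$

Our algorithm is deterministic and asks all its queries in advance. Our lower bound holds even for randomized online algorithms that observe past tickets for free. We then charge a price $c$ for each query, where a card costs $B$. With $q=c/B$, we show that the optimal competitive ratio is $1+\Theta\big((1-\beta)\min\{1,\sqrt{q\log(2+qT^2)}\}\big)$. Both algorithms can be made robust to arbitrary prediction errors.

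## 1 INTRODUCTION

Learning-augmented algorithms use forecasts to get past the worst-case barriers of online computation (Lykouris and Vassilvitskii, 2018; Purohit et al., 2018). Most of this literature does not account for the effort of producing a forecast. Drygala et al. (2023) proposed to do so, and asked when, whether and how often a costly predictor should be consulted. They treated the first two questions for ski rental. Their main technical result concerns the third question, for the Bahncard problem.

That result leaves two gaps. The upper bound is exponential in $1/\varepsilon$, whereas the lower bound does not grow with $1/\varepsilon$. Even for fixed $\varepsilon$, the bounds differ by a factor of $\log T$. Both gaps matter once queries have a price, because the traveler must then weigh further queries against the accuracy that they buy. In this paper we close both gaps, and we use the answer to find the best competitive ratio at any price.

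### 1.1 The Bahncard Problem with an Interval Estimator

On day $i=0,\dots,N-1$ a traveler needs tickets of cost $c_i\ge0$. A card bought on day $t$ costs $B$ and *covers* its validity period $[t,t+T)$. On a covered day the traveler pays $\beta c_i$ in place of $c_i$, where $\beta\in[0,1)$. A *schedule* is a set of purchase days, and $\mathit{opt}$ is the least total cost of a schedule. Without predictions, there is a deterministic $(2-\beta)$-competitive algorithm (Fleischer, 2001) and a randomized $\frac{e}{e-1+\beta}$-competitive algorithm (Karlin et al., 2001).

**Queries:** Following Drygala et al. (2023), we are given an *interval estimator*. A query names an interval $I$ of days, and the answer is $\sum_{i\in I}c_i$. Answers are correct except in Section 3.3. We consider two kinds of algorithms.

- A *planner* asks adaptive queries and then outputs a complete schedule. It has no other access to the instance. The approximation algorithm of Drygala et al. is a planner.
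- An *online algorithm* learns $c_t$ for free on day $t$. It may then ask any queries before it decides whether to buy on day $t$.

Every planner is also an online algorithm. Adversaries are oblivious, and competitive ratios carry no additive constant. Logarithms are to base 2, and hidden constants are universal unless stated otherwise.

### 1.2 Our Contributions

**The Number of Predictions:** Let $\kappa=(1-\beta)/\varepsilon$. Our main result, Theorem 2.1, compares with the previous bounds as follows.

| | Drygala et al. (2023) | This paper |
|---|---|---|
| Queries sufficient | $(1/\varepsilon)^{O(1/\varepsilon)}\frac NT\log T$ | $O\big(\frac NT\,\kappa\log(1+T/\kappa)\big)$ |
| Queries necessary | $\Omega(N/T)$ | $\Omega\big(\frac NT\,\kappa\log(1+T/\kappa)\big)$ |
| $\Omega(N)$ queries necessary for | $\varepsilon=0$ | $\varepsilon\le(1-\beta)/(40T)$ |

The previous bounds are their Theorem 3.7 with Appendix C.1, their Theorem 3.3 and their Theorem 3.1, respectively. Their algorithm branches over possible dates for each successive card, which causes the exponential factor. Ours keeps a single schedule for each budget, namely the one that reaches furthest. Our lower bound makes one purchase decision depend on many independent binary searches.

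For planners we also find the exact ratio at which the factor $\log T$ appears. The ratio $2/(1+\beta)$ takes only $\lceil N/T\rceil$ queries, while every fixed smaller ratio takes $\Omega(\frac NT\log T)$ as $T$ grows (Theorem 2.6).

**The Price of Predictions:** Theorem 3.1 gives the optimal competitive ratio when queries are paid for, up to a constant factor in its excess over 1. This requires an algorithm whose number of queries is proportional to $\mathit{opt}$, even when $\mathit{opt}$ is far below the price of a card. Theorem 3.5 makes both of our algorithms robust to errors, counting the money spent on wrong answers.

### 1.3 Related work

Bamas et al. (2020) gave a primal-dual Bahncard algorithm that receives a whole predicted schedule. Zhao et al. (2024) request a prediction of the next $T$ days at every uncovered trip, and obtain consistency $2/(1+\beta)$ and robustness $1/\beta$. Neither work charges for predictions. To our knowledge, the query bounds of Drygala et al. (2023) have not been improved before.

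**Limited Predictions** Algorithms that use few predictions are known for caching (Im et al., 2022), metrical task systems (Abdel Sadek and Eliáš, 2024) and metric matching (Shin and Vajanopath, 2026). Benomar and Perchet (2023) study when to spend a budget of predictions in ski rental, the secretary problem and scheduling.

**Techniques** Indexing a dynamic program by a rounded objective value goes back to Ibarra and Kim (1975). Halman et al. (2014) combine rounding and binary search for general monotone dynamic programs. We use the doubling search of Bentley and Yao (1976).

We also take several ideas from Drygala et al. (2023). They use binary search to locate stretches of small cost, split long instances into pieces, and wait before asking a costly predictor. Their lower bound uses independent sections, each with two tickets that are $T-1$ or $T$ days apart. Such a pair is the building block of our construction. Our rule for handling errors is a variant of their two-threshold counter, which builds on Purohit et al. (2018).

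## 2 THE NUMBER OF PREDICTIONS NEEDED

For $x>0$ define

$$\Phi(x)=x\log(1+T/x).$$

This function is increasing. It satisfies $\min\{x,T\}\le\Phi(x)\le 3T/2$, and $\Phi(ax)\le a\Phi(x)$ for $a\ge1$. We can now state the main theorem.

**Theorem 2.1.** *Let $T\ge2$, $N\ge2T$ and $0<\varepsilon\le(1-\beta)/40$, and put $\kappa=(1-\beta)/\varepsilon$.*

*(a) There is a deterministic planner that asks $O(\frac NT\Phi(\kappa))$ queries and pays at most $(1+\varepsilon)\mathit{opt}$.*

*(b) Suppose that a randomized online algorithm pays at most $(1+\varepsilon)\mathit{opt}$ in expectation on every instance, or with probability at least $2/3$ on every instance. Then on some instance it asks $\Omega(\frac NT\Phi(\kappa))$ queries in expectation.*

We first rescale the costs. The *weight* of day $i$ is $w_i=(1-\beta)c_i/B$, and integers outside $[0,N)$ have weight zero. Write $w(I)$ for the total weight of a set $I$, and let

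$$F(t)=\sum_{i<t}w_i,\qquad W=F(N).$$

If a schedule $S$ leaves the set $U(S)$ of days uncovered, its *value* is

$$\mathrm{val}(S)=|S|+w(U(S)).$$

Its cost is $B(\rho W+\mathrm{val}(S))$, where $\rho=\beta/(1-\beta)$. Let $v$ be the least value of a schedule. Never buying and always holding a card show that $v\le\min\{W,\lceil N/T\rceil\}$. Therefore

$$\mathrm{cost}(S)-\mathit{opt}=B\,(\mathrm{val}(S)-v),\qquad \frac{Bv}{1-\beta}\le \mathit{opt}\le\frac{BW}{1-\beta}.\tag{1}$$

In particular, a schedule of value at most $(1+\delta)v$ costs at most $(1+(1-\beta)\delta)\mathit{opt}$.

Let $\mu(I)=\min\{1,w(I)\}$. The following fact is proved in Appendix A.1.

**Fact 2.2.** *(a) Some optimal schedule $S^*$ has pairwise disjoint validity periods, each of weight greater than 1.*

*(b) If $I_1,I_2,\dots$ are disjoint intervals of integers, each of length at least $T$, then $\sum_j\mu(I_j)\le2v$.*

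### 2.1 Lower Bounds

We begin with a statement about binary search. It is linear in the expected number of questions, so it can be summed over many searches.

**Lemma 2.3.** *Let $x$ be uniform on a set of $m\ge1$ integers. A deterministic adaptive procedure asks $Q$ questions of the form "is $x<y$?". Let $H$ be the event that some question has $y=x$. Then*

$$\Pr[H]\le\frac{4\,\mathbb E[Q]}{\log(m+1)}.$$

*Proof.* If the procedure asks no question, there is nothing to prove. Otherwise $Q\ge1$ for every $x$. Let $d=\lfloor\log_4m\rfloor$. The first $d$ levels of the decision tree contain fewer than $2^d$ questions, so fewer than $2^d$ values of $x$ can be hit there. By Markov's inequality,

$$\Pr[H]\le\frac{2^d}{m}+\Pr[Q\ge d+1]\le 2^{-d}+\frac{\mathbb E[Q]}{d+1}\le\frac{2\,\mathbb E[Q]}{d+1}.$$

Finally, $4^{d+1}\ge m+1$ gives $2(d+1)\ge\log(m+1)$. □

**The hard instances.** Assume $T\ge2$ and $N\ge2T$. Let $n=\lfloor(N+T)/(3T)\rfloor$, so that $n\ge N/(6T)$. For $h=0,\dots,n-1$, *section* $h$ is the interval $[s_h,s_h+2T)$, where $s_h=3Th$. All tickets lie in sections. No validity period meets two sections.

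Fix an integer $1\le k\le T-1$ and let $m=\lfloor(T-1)/k\rfloor$. For $j=1,\dots,k$, *lane* $j$ is the set

$$\Lambda_j=\{(j-1)m+1,\dots,jm\}.$$

The distribution $\mathcal D_k$ fills the sections independently. For one section, draw $x_j$ uniformly from $\Lambda_j$ for each $j$. Also draw a *type* $z$, which is 0 with probability $1/2$ and is otherwise uniform on $\{1,\dots,k\}$. All draws are independent. Counting days from the start of the section, place

- an *opening* ticket of weight $1/(2k)$ on day 0;
- for each $j$, an *early* ticket of weight $1/k$ on day $x_j$;
- for each $j$, a *late* ticket of weight $1/k$ on day $T+x_j-\mathbf 1\{z=j\}$.

Weights on the same day add up. The two tickets of lane $j$ are $T$ days apart, except that they are $T-1$ days apart when $z=j$. Each section has total weight $2+1/(2k)$, so (1) gives

$$\mathit{opt}\le\frac{5nB}{2(1-\beta)}.\tag{2}$$

A schedule makes a *mistake* in a section if $z=0$ and the opening day is uncovered, or if $z\ne0$ and the opening day is covered. Let $X$ be the number of sections with a mistake.

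**Lemma 2.4.** *Every schedule $S$ satisfies $\mathrm{val}(S)-v\ge X/(2k)$.*

*Proof.* Charge to each section the cards that meet it and its uncovered weight. These charges sum to at most $\mathrm{val}(S)$.

Let $u=2$ if $z=0$, and let $u=2-1/(2k)$ otherwise. A charge of $u$ can be achieved with one card. If $z=0$, buy on day 0, which leaves only the late tickets uncovered. If $z=j$, buy on day $x_j$. This covers the early tickets of lanes $j,\dots,k$ and the late tickets of lanes $1,\dots,j$, and leaves weight $1/(2k)+(k-1)/k$. Hence $v$ is at most the sum of $u$ over the sections.

Now consider the charge of $S$ in one section. Suppose that the opening day is covered. Either two or more cards meet the section, or a single card does and it misses every late ticket. So the charge is at least 2.

Suppose that the opening day is uncovered. With no cards, or with two or more, the charge is at least $2+1/(2k)$. A single card misses a ticket in every lane $j\ne z$. So the charge is at least $2+1/(2k)$ if $z=0$, and at least $2-1/(2k)$ otherwise.

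In every case the charge is at least $u$, and with a mistake it is at least $u+1/(2k)$. □

Next we show that avoiding mistakes requires many queries.

**Lemma 2.5.** *If a randomized online algorithm asks $Q$ queries on an instance drawn from $\mathcal D_k$, then*

$$\mathbb E[X]\ge\frac n2-\frac{16\,\mathbb E[Q]}{\Phi(k)}.$$

*Proof.* When the algorithm queries $[s,t)$, we reveal both $F(s)$ and $F(t)$. We call these two evaluations *probes*. A probe at $t$ *belongs to* $(h,j)$ and has *label* $y$ if $y\in\Lambda_j$ and $t\in\{s_h+y,\ s_h+T+y\}$. Each probe belongs to at most one pair.

The total weight of each section is fixed. Hence, up to constants that do not depend on the instance, these two probes return

$$\tfrac1k\mathbf 1\{x_j<y\}\qquad\text{and}\qquad\tfrac1k\mathbf 1\big\{x_j-\mathbf 1\{z=j\}<y\big\},\tag{3}$$

where $x_j$ and $z$ are the variables of section $h$. A probe that belongs to no pair returns a constant.

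Fix a section $h$, and consider the run up to and including the decision on day $s_h$. The tickets observed for free in this part of the run do not depend on the variables of section $h$. Let $Q_{h,j}$ count the probes in this part that belong to $(h,j)$. Let $H_j$ be the event that one of them has label $x_j$. Let $C$ be the event that day $s_h$ is covered.

Condition on $z=0$, and fix the algorithm's coins and every variable except $x_j$. By (3), the run learns about $x_j$ only through questions "is $x_j<y$?", one for each probe belonging to $(h,j)$. Applying Lemma 2.3 and averaging gives

$$\Pr[H_j\mid z=0]\le\frac{4\,\mathbb E[Q_{h,j}\mid z=0]}{\log(m+1)}\le\frac{8\,\mathbb E[Q_{h,j}]}{\log(m+1)}.\tag{4}$$

Now fix the coins and every variable except $z$. Changing $z$ from 0 to $j$ changes $F$ only at $s_h+T+x_j$. The two runs therefore agree through the decision on day $s_h$, unless $H_j$ occurs in the run with $z=0$. It follows that

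$$\Pr[C\mid z=j]\ge\Pr[C\mid z=0]-\Pr[H_j\mid z=0].$$

By (4), the probability of a mistake in section $h$ is then

$$\frac12\big(1-\Pr[C\mid z=0]\big)+\frac1{2k}\sum_{j=1}^k\Pr[C\mid z=j]\ \ge\ \frac12-\frac{4\sum_j\mathbb E[Q_{h,j}]}{k\log(m+1)}.$$

Sum over $h$ and use $\sum_{h,j}Q_{h,j}\le2Q$. Finally, $m+1\ge\max\{2,T/k\}$ implies $(m+1)^2\ge1+T/k$, and so $k\log(m+1)\ge\Phi(k)/2$. □

*Proof of Theorem 2.1(b).* Draw the instance from $\mathcal D_k$ with $k=\min\{T-1,\lfloor\kappa/40\rfloor\}\ge1$. By (1), (2) and Lemma 2.4, a cost of at most $(1+\varepsilon)\mathit{opt}$ forces

$$X\le\frac{5kn}{\kappa}\le\frac n8.$$

A guarantee in expectation gives $\mathbb E[X]\le n/8$ in the same way. A guarantee with probability $2/3$ gives $\mathbb E[X]\le\frac23\cdot\frac n8+\frac n3=\frac{5n}{12}$. In both cases Lemma 2.5 yields $\mathbb E[Q]\ge n\Phi(k)/192$.

If $k=\lfloor\kappa/40\rfloor$, then $k\ge\kappa/80$ and $\Phi(k)\ge\Phi(\kappa)/80$. If $k=T-1$, then $\Phi(k)\ge T/2\ge\Phi(\kappa)/3$. The claim follows from $n\ge N/(6T)$. □

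For planners, the factor $\log T$ is needed at much larger ratios too. The next theorem, proved in Appendix A.2, shows exactly where it ceases to be needed.

**Theorem 2.6.** *(a) There is a deterministic planner with ratio $2/(1+\beta)$ that asks $\lceil N/T\rceil$ non-adaptive queries.*

*(b) Let $T\ge2$, $N\ge2T$ and $0<\theta\le1$. Every randomized planner with expected ratio at most $\frac{2-\theta(1-\beta)}{1+\beta}$ asks at least $\frac{N}{12T}\big(\frac\theta4\log T-1\big)$ queries in expectation on some instance.*

### 2.2 A Tight Algorithm

Our algorithm rests on two observations.

(a) Among schedules that spend a given budget, it suffices to remember the one that pays for the longest prefix of the tickets.

(b) This prefix only grows with the budget. The searches for its endpoint therefore advance by $N$ days in total.

Let $k\ge1$ be an integer. We raise the budget in steps of $1/k$. At budget $\ell/k$ we store a schedule $S_\ell$, the amount $G_\ell$ of weight that it has dealt with, and the day $R_\ell$ that it has reached. One query determines one value of $F$, and we store every value obtained.

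**Algorithm Sweep($k$).**

1. Query $W$. If $W\le1$, return the empty schedule.
2. Set $G_0=0$ and $S_0=\emptyset$. For $\ell=0,1,2,\dots$ do the following.
   - If $\ell\ge1$, set $G_\ell=G_{\ell-1}+1/k$ and $S_\ell=S_{\ell-1}$.
   - If $\ell\ge k$ and $F(R_{\ell-k}+T)>G_\ell$, reset $G_\ell=F(R_{\ell-k}+T)$ and $S_\ell=S_{\ell-k}\cup\{R_{\ell-k}\}$.
   - Find $R_\ell=\max\{t\in\{0,\dots,N\}:F(t)\le G_\ell\}$ by a doubling search that starts from $R_{\ell-1}$, where $R_{-1}=0$.
   - If $R_\ell=N$, return $S_\ell$.

**Theorem 2.7.** *For all integers $N,T,k\ge1$, Sweep($k$) returns a schedule of value at most $(1+2/k)v$ and asks at most $17\lceil N/T\rceil\Phi(k)$ queries.*

*Proof.* If $W\le1$, the empty schedule is optimal and one query is used. Assume $W>1$, so that $v\ge1$. Let $L$ be the first index with $R_L=N$.

*The output has value at most $L/k$.* Let $\mathrm{val}_t(S)=|S|+w(U(S)\cap[0,t))$. We show by induction on $\ell\le L$ that, for all $t\ge0$,

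$$\mathrm{val}_t(S_\ell)\le\frac\ell k+(F(t)-G_\ell)^+.\tag{5}$$

Equality holds for $\ell=0$. If step $\ell$ has no reset, the schedule is unchanged and the right-hand side does not decrease. Otherwise let $r=R_{\ell-k}$. Since $F(r)\le G_{\ell-k}$, the induction hypothesis gives $\mathrm{val}_r(S_{\ell-k})\le\ell/k-1$. The new card covers $[r,r+T)$, so

$$\mathrm{val}_t(S_\ell)\le\mathrm{val}_r(S_{\ell-k})+1+(F(t)-F(r+T))^+\le\frac\ell k+(F(t)-G_\ell)^+.$$

This proves (5). Taking $\ell=L$ and $t=N$ gives $\mathrm{val}(S_L)\le L/k$.

*We have $L\le(k+2)v$.* For this argument, continue the recurrences for $G_\ell$ and $R_\ell$ beyond $L$. Let $t_1<\dots<t_p$ be the purchase days of $S^*$ from Fact 2.2(a), and put $t_{p+1}=N$. The gaps between its cards have weights

$$g_0=F(t_1),\qquad g_i=F(t_{i+1})-F(t_i+T)\ge0\quad(1\le i\le p),$$

and $v=p+\sum_{i=0}^p g_i$. Define $\ell_1=\lceil kg_0\rceil$ and $\ell_{i+1}=\ell_i+k+\lceil kg_i\rceil$.

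We claim that $G_{\ell_i}\ge F(t_i)$ for $1\le i\le p+1$. Every step raises $G$ by at least $1/k$, which settles $i=1$. If the claim holds for some $i\le p$, then $R_{\ell_i}\ge t_i$, and hence

$$G_{\ell_i+k}\ge F(R_{\ell_i}+T)\ge F(t_i+T).$$

The next $\lceil kg_i\rceil$ steps raise $G$ by at least $g_i$, which proves the claim for $i+1$. In particular $R_{\ell_{p+1}}=N$, so

$$L\le\ell_{p+1}\le kv+p+1\le(k+2)v.$$

This establishes the approximation guarantee.

*The number of queries.* Let $d_\ell=R_\ell-R_{\ell-1}\ge0$. The doubling search tests the condition $F(t)\le G_\ell$ at offsets $1,3,7,\dots$ from $R_{\ell-1}$ until a test fails. A position beyond $N$ counts as a failure. This takes $a=\lfloor\log(1+d_\ell)\rfloor+1$ tests and leaves $2^{a-1}$ candidates, which $a-1$ further tests resolve. Including the evaluation of $F(R_{\ell-k}+T)$, step $\ell$ uses at most $2+2\log(1+d_\ell)$ queries.

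Let $M=\lceil N/T\rceil$. Then $L+1\le(k+2)M+1\le4kM$, and $\sum_{\ell=0}^Ld_\ell=N$. The logarithm is concave and $x\log(1+N/x)$ is increasing, so the number of queries is at most

$$1+2(L+1)+2(L+1)\log\Big(1+\frac N{L+1}\Big)\le1+8kM+8M\Phi(k).$$

If $k\le T$, then $\Phi(k)\ge k$ and this is at most $17M\Phi(k)$. If $k>T$, we use that no value of $F$ is queried twice. The number of queries is then at most $N\le MT\le M\Phi(k)$. □

*Proof of Theorem 2.1(a).* Run Sweep($k$) with $k=\lceil2\kappa\rceil\le3\kappa$. By (1), its ratio is at most $1+2(1-\beta)/k\le1+\varepsilon$. It asks at most $51\lceil N/T\rceil\Phi(\kappa)$ queries. This argument applies to every $\varepsilon\le1-\beta$. □

## 3 PAYING FOR EACH PREDICTION

We now add a price $c>0$ to the algorithm's cost for each query. The benchmark is still $\mathit{opt}$. Define

$$q=\frac cB,\qquad\lambda=\log(2+qT^2),\qquad\Psi=\min\{1,\sqrt{q\lambda}\}.$$

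An algorithm that asks $Q$ queries and follows $S$ pays $\mathit{opt}+B(\mathrm{val}(S)+qQ-v)$. We call $\mathrm{val}(S)+qQ-v$ its *excess*.

**Theorem 3.1.** *For $T\ge2$ and $N\ge2T$, the optimal competitive ratio with priced queries is $1+\Theta((1-\beta)\Psi)$. The upper bound is deterministic, and the lower bound holds for randomized algorithms.*

For ski rental with purchase price $b$ and $1\le c\le b$, the ratio of Drygala et al. (2023) exceeds 1 by a term of order $\sqrt{c/b}$. Theorem 3.1 shows that expiring cards add a factor of $\sqrt\lambda$. In particular, at any fixed positive price, the excess of the ratio over 1 is of order $1-\beta$ once $T$ is large enough. This is the same order as with no predictor.

### 3.1 A Lower Bound

There are two obstacles. The first is the timing problem already present in ski rental. The second is the trade-off in Lemma 2.5.

**Lemma 3.2.** *Let $T\ge2$ and $N\ge2T$. If a randomized online algorithm has competitive ratio $1+(1-\beta)\delta$, then*

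$$\delta\ge\tfrac14\min\{1,\sqrt q\}\qquad\text{and}\qquad\delta\ge\tfrac1{160}\min\{1/k,\ q\Phi(k)\}$$

*for every integer $1\le k\le T-1$.*

The proof is in Appendix B.1.

### 3.2 A Matching Algorithm

We cannot afford to run Sweep on a long horizon that contains little travel. Instead we wait for free until some weight has appeared, and then plan only as far as travel remains dense.

**Algorithm Wait-and-Plan($k$), for $k\ge2$.** Set $a=0$ and repeat the following until the horizon ends.

1. Buy no card until the first day $s\ge a$ with $w([a,s])\ge1/k$. Call $[a,s)$ a *wait*. If there is no such day, $[a,N)$ is the last wait.
2. On day $s$, let $J_i=[s+(i-1)T,\ s+iT)$. Query $J_1,J_2,\dots$ in order, to find the least $b\le k$ with $w(J_b)+w(J_{b+1})\le1$. If there is none, set $b=k$. Call $E=J_1\cup\dots\cup J_b$ an *epoch*, and call it *truncated* in the latter case.
3. Run Sweep($k$) on the instance formed by the days of $E\cap[0,N)$, and follow its schedule. Set $a=s+bT$.

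The algorithm never asks about a day more than $(k+1)T$ days ahead.

**Lemma 3.3.** *Wait-and-Plan($k$) has value at most $(1+19/k)v$ and asks at most $(6k+152\,\Phi(k))\,v$ queries.*

We prove this in Appendix B.2. Theorem 3.1 follows by choosing $k$ of order $1/\Psi$ in both lemmas; see Appendix B.3.

### 3.3 Handling Prediction Errors

Now let the estimator return arbitrary numbers. Unlike Drygala et al. (2023), we do not assume that its answers are consistent with one another.

We make one change to Sweep. It starts with the stored value $F(0)=0$, and it replaces each new answer by the nearest number that keeps the stored values nondecreasing. Correct answers are unaffected. The stored values are always prefix sums of some nonnegative instance, and the run is an exact run on that instance. So the query bound of Theorem 2.7 holds for arbitrary answers.

We then treat the schedule $P$ of Sweep or Wait-and-Plan as a plan, and make the actual purchases by the following rule.

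**Algorithm Guard($k$).** On a day $t$ without a valid card, let $D_t$ be the set of days in $(t-T,t]$ that no earlier actual purchase covers. Buy a card if $w(D_t)\ge2$, or if $P$ covers $t$ and $w(D_t)\ge1/k$.

**Lemma 3.4.** *For every plan $P$, the schedule $A$ of Guard($k$) satisfies*

$$\mathrm{val}(A)\le\min\big\{(2k+4)\,v,\ \ 2(1+1/k)\,\mathrm{val}(P)-v\big\}.$$

**Theorem 3.5.** *There are deterministic online algorithms with the following guarantees.*

*(a) For $0<\varepsilon\le1-\beta$ and $\kappa=(1-\beta)/\varepsilon$, the first always asks $O(\lceil N/T\rceil\Phi(\kappa))$ queries. Its ratio is at most $1+\varepsilon$ with correct answers and $1+O((1-\beta)\kappa)$ with arbitrary answers.*

*(b) Including the price of its queries, the second has ratio $1+O((1-\beta)\Psi)$ with correct answers and $1+O((1-\beta)/\Psi)$ with arbitrary answers.*

Both statements are proved in Appendix B.4.

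## A Missing Proofs in Section 2

### A.1 Structure of Optimal Schedules

*Proof of Fact 2.2.* (a) Take an optimal schedule with the fewest cards. From left to right, postpone any purchase that overlaps the previous card until that card expires. No day loses coverage, and the periods are now disjoint. Delete every card whose period has weight at most 1, which includes any card pushed beyond the horizon. This does not increase the value. By minimality, no card was deleted.

(b) For any interval $I$, the quantity $\mu(I)$ is at most the number of cards of $S^*$ that meet $I$, plus $w(I\cap U(S^*))$. A validity period meets at most two of the intervals $I_j$. Summing over $j$ gives $\sum_j\mu(I_j)\le2|S^*|+w(U(S^*))\le2v$. □

### A.2 The Threshold $2/(1+\beta)$

*Proof of Theorem 2.6.* Note that $\frac{2\rho+2}{2\rho+1}=\frac2{1+\beta}$ and $\frac1{2\rho+1}=\frac{1-\beta}{1+\beta}$.

(a) Query the blocks $[jT,(j+1)T)$, and buy at the start of each block of weight greater than 1. The value is the sum of $\mu$ over the blocks.

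Let $a_1,\dots,a_p$ be the weights of the periods of $S^*$, and let $g=w(U(S^*))$. Each period meets at most two blocks, and $\mu$ is subadditive. So our value is at most $g+\sum_i\min\{2,a_i\}$, which gives

$$\frac{\mathrm{cost}}B\le(\rho+1)g+\sum_i\big(\rho a_i+\min\{2,a_i\}\big),\qquad\frac{\mathit{opt}}B=(\rho+1)g+\sum_i(\rho a_i+1).$$

The function $(\rho a+\min\{2,a\})/(\rho a+1)$ increases on $[0,2]$ and does not increase afterwards. Its maximum is therefore $2/(1+\beta)$.

(b) Use the $n$ sections of Section 2.1 with different tickets. In each section, independently draw $x$ uniformly from $\{0,\dots,T-1\}$, and put weight 1 on each of its days $x$ and $x+T-1$. Then $W=2n$ and $v=n$.

Call a section *solved* if exactly one card meets it and that card is bought on its day $x$. With charges as in Lemma 2.4, a solved section has charge 1 and every other section has charge at least 2. If $\pi$ is the expected fraction of solved sections, the expected ratio is at least

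$$\frac{2\rho+2-\pi}{2\rho+1}=\frac{2-\pi(1-\beta)}{1+\beta}.$$

Hence $\pi\ge\theta$.

Replace each of the planner's $Q$ queries by two probes. Section totals are fixed. A probe at relative position $y\in[1,T)$ of a section therefore asks whether $x<y$. A probe at $y\in[T,2T)$ asks whether $x<y-T+1$. All other probes return constants.

After the planner has finished, append one question for each section that exactly one card meets, with $y$ equal to the relative purchase day of that card. Every solved section now has a question with $y=x$, and there are at most $2Q+n$ questions in total. Apply Lemma 2.3 to each section, conditioning on the coins and on the other sections. Summing gives

$$\theta n\le\frac{4\,(2\,\mathbb E[Q]+n)}{\log T}.$$

Thus $\mathbb E[Q]\ge\frac n2(\frac\theta4\log T-1)$. If this is negative the claim is trivial, and otherwise it follows from $n\ge N/(6T)$. □

## B Missing Proofs in Section 3

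### B.1 The Lower Bound with Priced Queries

*Proof of Lemma 3.2.* By (1), under any distribution of instances the expected excess is at most $\delta\,\mathbb E[W]$.

For the first bound, let $u=\frac12\min\{1,\sqrt q\}$. Put weight $u$ on day 0, and with probability $u$ put weight 1 on day 1. There are no other tickets. Then $\mathbb E[W]=2u$. We have $v=1$ if the second ticket is present and $v=u$ otherwise.

Fix the algorithm's coins. Its first action on day 0 does not depend on the instance, and there are three cases.

- It asks a query. Then the excess is at least $q\ge u^2$.
- It buys without asking. Then the expected excess is at least $(1-u)^2\ge u^2$.
- It neither asks nor buys. Then its value is at least $u+1$ when the second ticket is present, so the expected excess is at least $u^2$.

Hence $\delta\ge u/2$.

For the second bound, use $\mathcal D_k$, for which $W\le5n/2$. If $\mathbb E[Q]\ge n\Phi(k)/64$, the expected excess is at least $qn\Phi(k)/64$, so $\delta\ge q\Phi(k)/160$. Otherwise Lemma 2.5 gives $\mathbb E[X]\ge n/4$. By Lemma 2.4 the expected excess is then at least $n/(8k)$, so $\delta\ge1/(20k)$. □

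### B.2 Analysis of Wait-and-Plan

*Proof of Lemma 3.3.* We first count epochs and blocks. An epoch together with its preceding wait is an interval of length at least $T$ and weight at least $1/k$. These intervals are disjoint, so Fact 2.2(b) gives

$$\#\{\text{epochs}\}\le2kv.\tag{6}$$

Let $b_E$ be the number of blocks in epoch $E$. For $i<b_E$ we have $w(J_i)+w(J_{i+1})>1$, and hence $\mu(J_i)+\mu(J_{i+1})\ge1$. Therefore $b_E-1\le2\sum_{i\le b_E}\mu(J_i)$. Applying Fact 2.2(b) to the blocks of all epochs gives

$$\sum_E(b_E-1)\le4v.\tag{7}$$

In particular, the number $\tau$ of truncated epochs is at most $4v/(k-1)\le8v/k$.

*Queries.* An epoch with $b_E=1$ is not truncated, so its weight is at most 1. It uses two queries in step 2 and one in Sweep. By Theorem 2.7 and $\Phi(k)\ge1$, an epoch with $b_E\ge2$ uses at most

$$b_E+1+17b_E\Phi(k)\le19b_E\Phi(k)\le38(b_E-1)\Phi(k)$$

queries. By (6) and (7), the total is at most $6kv+152\,\Phi(k)\,v$.

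*Value.* Take $S^*$ from Fact 2.2(a). Let $g_{\rm ep}$ and $g_{\rm wait}$ be the weights that it leaves uncovered in epochs and in waits. Then $v=|S^*|+g_{\rm ep}+g_{\rm wait}$.

Each wait has weight less than $1/k$. Distinct waits are separated by at least $T$ days, so each card of $S^*$ meets at most one wait. The total weight of the waits is therefore at most $g_{\rm wait}+|S^*|/k$.

Let $v(E)$ be the optimal value of the instance solved in epoch $E$. We obtain a schedule for this instance by taking each card of $S^*$ that covers one of its days, and buying on the first such day. This schedule covers every day of the instance that $S^*$ covers.

A card of $S^*$ meets at most two epochs. If it meets two, it covers the last day of the earlier one, so its period lies in $J_b\cup J_{b+1}$ for that epoch. The period has weight greater than 1, so that epoch is truncated. Since the periods are disjoint, each truncated epoch accounts for at most one such card. Hence

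$$\sum_Ev(E)\le|S^*|+\tau+g_{\rm ep}.$$

Cards that remain valid after their epoch ends can only help the algorithm. By Theorem 2.7, its value is at most

$$\Big(1+\frac2k\Big)\sum_Ev(E)+g_{\rm wait}+\frac{|S^*|}k\le\Big(1+\frac2k\Big)\Big(1+\frac8k\Big)v+\frac vk\le\Big(1+\frac{19}k\Big)v,$$

where the last step uses $k\ge2$. □

### B.3 The Optimal Competitive Ratio

*Proof of Theorem 3.1.* Write $y=qT^2$, so that $\lambda=\log(2+y)$ and $1\le\lambda\le1+y$.

*Upper bound.* If $\Psi=1$, use the $(2-\beta)$-competitive algorithm of Fleischer (2001), which asks no queries. Otherwise $\Psi^2=q\lambda$, and we run Wait-and-Plan($k$) with $k=\lceil1/\Psi\rceil$. Then $2\le k\le2/\Psi$ and

$$T/k\le T\Psi=\sqrt{y\lambda}\le1+y.$$

Hence $\Phi(k)\le k\lambda$, and

$$\max\{qk,\ q\Phi(k)\}\le qk\lambda\le2\Psi.\tag{8}$$

By Lemma 3.3, the excess is at most $(19+316)\Psi v$. By (1), the competitive ratio is at most $1+335(1-\beta)\Psi$.

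*Lower bound.* Let the ratio be $1+(1-\beta)\delta$. If $q\ge1$ or $y\le1$, then $\Psi\le2\min\{1,\sqrt q\}$, and the first bound of Lemma 3.2 gives $\delta\ge\Psi/8$.

Otherwise $q<1$ and $y>1$. Take $k=\lfloor1/\Psi\rfloor\ge1/(2\Psi)$. Since $\Psi\ge\sqrt q$, we have $T/k\ge\sqrt y>1$. Thus $1\le k\le T-1$, and

$$\log(1+T/k)\ge\log(1+\sqrt y)\ge\lambda/2.$$

It follows that $q\Phi(k)\ge q\lambda/(4\Psi)\ge\Psi/4$. Also $1/k\ge\Psi$. The second bound of Lemma 3.2 gives $\delta\ge\Psi/640$. □

### B.4 Robustness to Errors

*Proof of Lemma 3.4.* Let $J$ be an interval of $T$ days that contains a day of $U(A)$, and let $t$ be the last such day. Then $J\cap U(A)\subseteq D_t$, and Guard did not buy on day $t$. Therefore

$$w(J\cap U(A))<2,\qquad\text{and}\qquad w(J\cap U(A))<1/k\ \text{ if $J$ is a validity period of $P$.}\tag{9}$$

*First bound.* Partition time into blocks $J$ of length $T$. By (9) and Fact 2.2(b), $w(U(A))\le\sum_J2\mu(J)\le4v$. Purchases of $A$ are at least $T$ days apart, so the windows $(t-T,t]$ for $t\in A$ are disjoint. Each has weight at least $1/k$, so Fact 2.2(b) gives $|A|\le2kv$.

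*Second bound.* Let $Z$ be the set of days that $P$ covers and $A$ does not. By (9), $w(Z)\le|P|/k$. Let $A'\subseteq A$ be the set of purchase days that $P$ does not cover. Each validity period of $P$ contains at most one purchase of $A$, so $|A|\le|P|+|A'|$. Hence

$$\mathrm{val}(A)\le|P|+|A'|+w(U(P))+w(Z)\le(1+1/k)\,\mathrm{val}(P)+|A'|.\tag{10}$$

To bound $|A'|$, we show that these purchases reveal an improvement of $P$. The sets $D_t$ for $t\in A'$ are disjoint, and each has weight at least 2. A day of such a set that $P$ covers differs from $t$, so it lies in $Z$. Together these sets therefore contain weight at least $2|A'|-|P|/k$ that $P$ leaves uncovered.

Add to $P$ a card on day $\max\{0,t-T+1\}$ for each $t\in A'$. The new schedule covers all these sets, so

$$v\le\mathrm{val}(P)+|A'|-\big(2|A'|-|P|/k\big).$$

Thus $|A'|\le(1+1/k)\,\mathrm{val}(P)-v$. Substituting into (10) completes the proof. □

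*Proof of Theorem 3.5.* (a) Apply Guard($k$) to the plan of Sweep($k$), with $k=\lceil10\kappa\rceil$. The query bound of Theorem 2.7 holds for all answers, as shown in Section 3.3. With correct answers, Lemma 3.4 gives

$$\mathrm{val}(A)\le\big(2(1+1/k)(1+2/k)-1\big)v\le(1+10/k)v.$$

With arbitrary answers it gives $\mathrm{val}(A)\le(2k+4)v$. Both ratios follow from (1).

(b) If $\Psi=1$, Fleischer's algorithm meets both requirements. Otherwise let $k=\lceil1/\Psi\rceil$, simulate Wait-and-Plan($k$), and apply Guard($k$) to its schedule. This is an online algorithm, because on day $t$ Guard needs only the planned purchases up to day $t$.

With correct answers, Lemmas 3.3 and 3.4 give

$$\mathrm{val}(A)\le\big(2(1+1/k)(1+19/k)-1\big)v\le(1+60\Psi)v.$$

By Lemma 3.3 and (8), $qQ\le316\Psi v$. The excess is therefore $O(\Psi v)$.

With arbitrary answers, (6) still holds, because waits are determined by the observed tickets and every epoch lasts at least $T$ days. Each epoch has at most $k$ blocks, so it uses at most $k+1+17k\Phi(k)\le19k\Phi(k)$ queries. By (8) and $k\le2/\Psi$,

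$$qQ\le38k^2\,q\Phi(k)\,v\le304\,v/\Psi.$$

Lemma 3.4 gives $\mathrm{val}(A)\le(2k+4)v\le8v/\Psi$. The excess is therefore $O(v/\Psi)$, and both ratios follow from (1). □
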